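# On the Consensus Time of Random Averaging with Endogenous Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touri and Langbort proved that balanced random averaging with uniformly positive self-weights still converges when its randomness depends on the history. We show that polynomial convergence times do not carry over in this way. Consider $m$ agents on a fixed connected undirected graph of diameter $D$. One agent wakes at each step and averages with its neighbors, using fresh exchangeable random weights. The wake-up probabilities stay within a factor $1+\eta\le 2$ of each other. If the weights given to different neighbors are not almost surely equal, as in asymmetric gossip or under link failures, then on every graph of bounded degree a simple opinion-dependent clock forces an expected consensus time of at least $c\,m^{-1}e^{c\eta D}$. The time is polynomial if the clock is independent of the weights, or if all neighbors always get equal weight. For bounded degrees we also prove the upper bound $Cm^4\exp(C\min\{D,\eta\sqrt{mD}\})$. For unequal weights and $\eta\ge 1/D$, graphs of maximum degree three attain this exponent up to a constant factor. The constants depend only on the degree bound and the law of the weights.

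## 1 Introduction

This work concerns the speed of the dynamics $x(k+1)=W(k+1)x(k)$, where the law of the random stochastic matrix $W(k+1)$ may depend on the past. For independent matrices, Touri and Nedić [2] showed that balanced expected matrices and an aperiodicity condition give almost sure convergence. Touri and Langbort [1] removed the independence. In their theorem the conditional expectations are balanced and the diagonal entries are almost surely bounded away from zero. They also constructed a family of stochastic Lyapunov functions, and proposed it as a route to rates of convergence.

Good rates are known when the updating agent is chosen uniformly and independently of the past. Polynomial bounds hold for asynchronous Hegselmann-Krause dynamics [3, 4], for asynchronous DeGroot dynamics on undirected graphs [5], and for averaging with a random sample of neighbors [6]. Exponential lower bounds are known on some directed graphs [5] and on undirected graphs whose degrees change with time [7]. In those examples the expected matrices are already slow, so they do not measure the cost of dependence on the history. Adaptive and oblivious schedulers have also long been compared for agreement protocols in distributed computing [8].

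Here we show that dependence on the history can by itself have an exponential cost. Our graph is fixed and undirected, and every agent treats its neighbors symmetrically in law. The history enters only through a small bias $\eta$ in the choice of the agent that wakes next. All the conditional expected matrices contract one common quadratic form at an inverse polynomial rate. Nevertheless, for gossip and for link failures, the consensus time on any bounded-degree graph can be exponential in $\eta D$, up to a polynomial factor. We know of no earlier separation of this kind for averaging dynamics.

We also determine how large the effect can be. On paths and cycles, the worst-case time for these models is polynomial exactly when $\eta=O(\log m/m)$. Over all graphs of bounded degree, we find the order of the worst exponent whenever $\eta\ge 1/D$.

Section 2 describes two motivating models, and Section 3 gives the framework and the main results. The proofs are in Section 4. Section 5 draws consequences, including one for the Lyapunov functions of [1], and Section 6 concludes.

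## 2 Motivation

Throughout, $G=([m],\mathcal E)$ is a connected simple undirected graph with $m\ge2$ vertices, degrees $d_i$ and diameter $D$. We write $j\sim i$ for adjacency. At time $k$ a single agent $i(k)$ updates its opinion.

### 2.1 Asymmetric Endogenous Gossiping

The waking agent $i$ picks a uniformly random neighbor $j$ and sets
$$x_i(k+1)=(1-\theta)x_i(k)+\theta x_j(k),\tag{1}$$
where $\theta\in(0,1)$ is fixed. This is an asymmetric gossip algorithm [9, 6]. When $i(k)$ depends on the history, it is an instance of the endogenous gossip of [1].

The excluded value $\theta=1$ gives the voter model. There it is familiar that biased rates produce a drift [10]: on a path, the boundary between a block of ones and a block of zeros is a random walk, and the clock can push it toward the middle. For $\theta<1$ the boundary dissolves, and this argument is not available.

### 2.2 Asynchronous Hegselmann-Krause Dynamics with Link Failures

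Each link of the waking agent fails independently with probability $q\in[0,1)$. With $\xi_j$ the indicator that the link to $j$ works, the agent sets
$$x_i(k+1)=\frac{x_i(k)+\sum_{j\sim i}\xi_jx_j(k)}{1+\sum_{j\sim i}\xi_j}.\tag{2}$$
This is the Hegselmann-Krause dynamics on the social network $G$, with a confidence level at least as large as the initial spread of opinions. It combines two variations from [1], history-dependent wake-ups and link failures. We will see that either one alone leaves the consensus time polynomial, while the two together can make it exponential.

## 3 Averaging Dynamics with Endogenous Clocks

Let $\Delta$ be an upper bound on the degrees. A *rule* specifies, for each $d\le\Delta$, the law of an exchangeable non-negative random vector $w=(w_1,\dots,w_d)$ with
$$\sum_j w_j\le1-\gamma\qquad\text{and}\qquad \mu_d:=\mathsf E[w_1]>0,$$
where $\gamma\in(0,1)$ is fixed. The rule is *even* if $w_1=\dots=w_d$ almost surely for every $d$. It is *uneven* if $\Pr(w_1\ne w_2)>0$ for every $d\ge2$. In statements about a given graph, only the degrees of that graph matter. Rule (1) is uneven. Rule (2) is even for $q=0$ and uneven for $q>0$.

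Let $\{\mathcal F_k\}$ be a filtration and let $x(0)$ be deterministic. At time $k$ each agent $i$ has a vector $w^i(k)$, indexed by its neighbors and distributed according to the rule. These vectors and $i(k)$ are $\mathcal F_{k+1}$-measurable, and the family $(w^i(k))_{i\in[m]}$ is independent of $(\mathcal F_k,i(k))$. The agent $i=i(k)$ sets
$$x_i(k+1)=x_i(k)+\sum_{j\sim i}w^i_j(k)\big(x_j(k)-x_i(k)\big),\tag{3}$$
and the other agents keep their values. We write (3) as $x(k+1)=W(k+1)x(k)$.

We call $\{i(k)\}$ the *clock* and put $p_i(k)=\Pr(i(k)=i\mid\mathcal F_k)$. The clock has *bias* $\eta\in(0,1]$ if, almost surely,
$$p_i(k)\le(1+\eta)\,p_j(k)\qquad\text{for all } i,j,k.$$
In particular $\frac1{2m}\le p_i(k)\le\frac2m$. The clock is *exogenous* if the whole sequence $\{i(k)\}$ is independent of the whole family of weights. An exogenous clock may still depend on time, on $x(0)$ and on its own past.

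For $j\sim i$ we have $\mathsf E[W_{ij}(k+1)\mid\mathcal F_k]=p_i(k)\mu_{d_i}$, and $W_{ii}(k+1)\ge\gamma$. So all these processes satisfy the hypotheses of Theorem 1 of [1]. On a regular graph they are balanced with coefficient $1/(1+\eta)$.

The spread $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$ never increases along (3). Define
$$\tau=\min\{k:\operatorname{osc}(x(k))\le\tfrac12\operatorname{osc}(x(0))\},\qquad T(G,\eta)=\sup\mathsf E[\tau],$$
where the supremum is over all non-constant $x(0)$ and all clocks of bias $\eta$. We also set
$$\mu=\min_i\mu_{d_i},\qquad s_d=\min_{\|a\|_1=1}d\,\mathsf E\Big|\sum_{j=1}^dw_ja_j\Big|,\qquad s=\min_is_{d_i},\qquad \kappa=\frac{s\eta}{16}.$$
Taking $a=e_1$ shows $s_d\le d\mu_d\le1$. For rule (1), $s=\theta$ on every graph.

Every uneven rule has $s_d>0$ for all $d$. Indeed, suppose that $\sum_jw_ja_j=0$ almost surely. Exchanging two coordinates of $w$ gives $(w_j-w_l)(a_j-a_l)=0$ almost surely, so $a$ is constant. Then $\mu_d>0$ forces $a=0$, and compactness gives $s_d>0$.

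The clock behind all our lower bounds is as follows. Let
$$\ell_i(x)=\sum_{j\sim i}(x_j-x_i)$$
be the net pull on agent $i$. For $S\subseteq[m]$, the *two-camp clock* of $S$ has $p_i(k)$ proportional to
$$r_i=\begin{cases}1+\eta&\text{if } i\in S\text{ and }\ell_i(x(k))>0,\\ 1+\eta&\text{if } i\notin S\text{ and }\ell_i(x(k))<0,\\ 1&\text{otherwise.}\end{cases}\tag{4}$$
Thus each agent has a preferred direction, and it wakes slightly more often when its neighbors pull it that way.

**Theorem 1.** *Let $G$ be any connected graph, let the rule be uneven, and let $\eta\in(0,1]$. There is a non-trivial set $S\subset[m]$ such that, under the two-camp clock of $S$ and with $x(0)=\mathbf 1_S$,*
$$\mathsf E[\operatorname{osc}(x(k))]\ge1-6|\mathcal E|\Big(1+\frac{7k}m\Big)(1+\kappa)^{-D/2}\qquad\text{for all }k\ge0.$$
*Moreover,*
$$T(G,\eta)\ge\frac{(1+\kappa)^{D/2}}{216\,|\mathcal E|}.$$

The bound is informative once $\kappa D$ exceeds a sufficiently large multiple of $\log m$. For gossip, $\kappa=\theta\eta/16$ whatever the degrees are. The next result shows that the slowdown needs both uneven weights and an endogenous clock.

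**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every connected graph and every clock of bias at most $1$.*

a. *If the rule is even, then $\mathsf E[\tau]\le C\mu^{-1}m^2D\log m$.*

b. *If the clock is exogenous, then $\mathsf E[\tau]\le C\mu^{-1}m^3D\log^2m$ for every rule.*

Part a is the energy argument of [3, 4, 5], which we include because part b uses it. The third result gives the largest possible slowdown.

**Theorem 3.** *Fix $\Delta$ and a rule, and write $\Lambda=\min\{D,\eta\sqrt{mD}\}$. There are constants $c,C>0$, depending only on $\Delta$ and the rule, with the following properties.*

a. *For all $\eta\in(0,1]$, every connected graph with $m$ vertices, diameter $D$ and degrees at most $\Delta$ satisfies $T(G,\eta)\le Cm^4e^{C\Lambda}$.*

b. *Let $\Delta\ge3$ and let the rule be uneven. For all integers $8\le D\le m$ and all $\eta\in[1/D,1]$, there is a connected graph with at most $m$ vertices, diameter at most $D$ and degrees at most $3$ such that $T(G,\eta)\ge c\,e^{c\Lambda}$.*

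## 4 Proof of the Main Theorems

Put $\nu_i=1/\mu_{d_i}$, so that $d_i\le\nu_i\le1/\mu$. At a fixed state $x$, let $J_i=\sum_{j\sim i}w_j(x_j-x_i)$ be the jump that agent $i$ makes if it wakes, and let $g_i=\sum_{j\sim i}|x_j-x_i|$. Then
$$\mathsf E[J_i]=\ell_i/\nu_i,\qquad d_i\,\mathsf E|J_i|\ge s\,g_i.\tag{5}$$
Any clock of bias $\eta$ can be written as $p_i(k)=r_i/R$, with $r_i\in[1,1+\eta]$ and $R=\sum_ir_i\in[m,2m]$. For a function $f$ of the state, at $x=x(k)$,
$$\mathsf E[f(x(k+1))\mid\mathcal F_k]-f(x)=\frac{\mathcal Lf}{R},\qquad \mathcal Lf:=\sum_ir_i\,\mathsf E[f(x+J_ie_i)-f(x)].\tag{6}$$

### 4.1 The Lower Bound

The clock (4) pushes agent $i$ in its preferred direction in proportion to $|\ell_i|$. Averaging works against this in proportion to the differences $g_i$, and on a smooth profile $|\ell_i|$ is much smaller than $g_i$. However, by (5), a single update restores $|\ell_i|$ to the order of $g_i$ in expectation.

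We capture this by adding a multiple of $|\ell_i|$ to a weighted sum of the opinions. Correcting a Lyapunov function by a small term is a standard device [11]. Weights that are exponential in the graph distance were used for controlled random walks in [12]. We need a somewhat larger class of weights.

**Definition 1.** A *circulation* assigns numbers $I_{ij}=-I_{ji}$ to adjacent pairs so that $\sum_{j\sim i}I_{ij}=0$ for all $i$. A positive vector $\pi\in\mathbb R^m$ is *$\kappa$-admissible* if, for some circulation $I$ and all $i\sim j$,
$$\pi_i\le2\pi_j\qquad\text{and}\qquad|\pi_i-\pi_j-I_{ij}|\le\kappa\min\{\pi_i,\pi_j\}.$$

For $S\subseteq[m]$, write $\bar S=[m]\setminus S$ and $\pi(S)=\sum_{i\in S}\pi_i$. Let $b$ be the sum of $\pi_i+\pi_j$ over the edges $\{i,j\}$ between $S$ and $\bar S$.

**Proposition 4.** *Let $\pi$ be $\kappa$-admissible, let $S\subseteq[m]$, and define*
$$V(x)=\sum_{i\in S}\pi_i\Big(\nu_i(1-x_i)-\frac\eta{16}|\ell_i(x)|\Big).$$
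*Under the two-camp clock of $S$, and for any $x(0)\in[0,1]^m$,*
$$\mathsf E[V(x(k+1))\mid\mathcal F_k]\le V(x(k))+\frac{5b}m.$$

*Proof.* The state stays in $[0,1]^m$. Put
$$\Phi=\sum_{i\in S}\pi_i\nu_ix_i,\qquad\Psi=\sum_{i\in S}\pi_i|\ell_i|,\qquad\Gamma=\sum_{i\in S}\pi_ig_i.$$

We first bound the drift of $\Phi$. For $i\in S$, (4) gives $r_i\ell_i=(1+\frac\eta2)\ell_i+\frac\eta2|\ell_i|$. Hence, by (5),
$$\mathcal L\Phi=\Big(1+\frac\eta2\Big)\sum_{i\in S}\pi_i\ell_i+\frac\eta2\Psi.$$
Since $I$ is a circulation,
$$\sum_{i\in S}\pi_i\ell_i=\sum_{i\in S}\sum_{j\sim i}\big(\pi_i(x_j-x_i)+I_{ij}x_i\big).$$
An edge inside $S$ contributes
$$(\pi_i-\pi_j-I_{ij})(x_j-x_i)\ge-\tfrac\kappa2(\pi_i+\pi_j)|x_j-x_i|.$$
On every edge, $|I_{ij}|\le|\pi_i-\pi_j|+\kappa\min\{\pi_i,\pi_j\}\le\max\{\pi_i,\pi_j\}$. So an edge leaving $S$ contributes at least $-2(\pi_i+\pi_j)$. Thus $\sum_{i\in S}\pi_i\ell_i\ge-\frac\kappa2\Gamma-2b$, and
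$$\mathcal L\Phi\ge\frac\eta2\Psi-\kappa\Gamma-4b.\tag{7}$$

We next bound the drift of $\Psi$. If $i$ wakes, $\ell_i$ becomes $\ell_i-d_iJ_i$, and
$$\mathsf E|\ell_i-d_iJ_i|-|\ell_i|\ge d_i\mathsf E|J_i|-2|\ell_i|\ge sg_i-2|\ell_i|.$$
If a neighbor $j$ of $i$ wakes, $\ell_i$ becomes $\ell_i+J_j$. By Jensen's inequality,
$$\mathsf E|\ell_i+J_j|-|\ell_i|\ge-|\mathsf E[J_j]|\ge-|\ell_j|/d_j.$$
All the rates lie in $[1,2]$, so
$$\mathcal L|\ell_i|\ge sg_i-4|\ell_i|-2\sum_{j\sim i}\frac{|\ell_j|}{d_j}.$$
Multiply by $\pi_i$ and sum over $i\in S$. For $j\in S$ use $\sum_{i\sim j}\pi_i\le2d_j\pi_j$, and for $j\notin S$ use $|\ell_j|/d_j\le1$. This gives
$$\mathcal L\Psi\ge s\Gamma-8\Psi-2b.\tag{8}$$

Add $\eta/16$ times (8) to (7). The terms in $\Psi$ and in $\Gamma$ cancel, which leaves $\mathcal L(\Phi+\frac\eta{16}\Psi)\ge-5b$. As $V$ is a constant minus $\Phi+\frac\eta{16}\Psi$, the claim follows from (6). ∎

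**Proposition 5.** *Let $\pi$ be $\kappa$-admissible, let $S$ be non-trivial, and put $h=b/\min\{\pi(S),\pi(\bar S)\}$. Under the two-camp clock of $S$ and with $x(0)=\mathbf 1_S$,*
$$\mathsf E[\operatorname{osc}(x(k))]\ge1-2\Big(1+\frac{7k}m\Big)h\qquad\text{and}\qquad\mathsf E[\tau]\ge\frac1{72h}.$$

*Proof.* Let $u_i=1-x_i\in[0,1]$ and $U=\sum_{i\in S}\pi_i\nu_iu_i$, so that $V=U-\frac\eta{16}\Psi$. We have $|\ell_i|\le d_iu_i+\sum_{j\sim i}u_j$. Using $d_i\le\nu_i$, and $\pi_i\le2\pi_j$ on edges, we get $\Psi\le3U+b$. Therefore
$$V\ge\tfrac{13}{16}U-\tfrac1{16}b.$$
Since $V(x(0))\le0$, Proposition 4 gives $\mathsf E[V(x(k))]\le5bk/m$. Hence $\mathsf E[U(x(k))]\le(1+7k/m)\,b$. Also $U\ge\pi(S)(1-\max_ix_i)$, so
$$\mathsf E\big[1-\max_ix_i(k)\big]\le(1+7k/m)\,h.$$
Replacing $x$ by $\mathbf 1-x$ and $S$ by $\bar S$ preserves (3) and (4). So $\mathsf E[\min_ix_i(k)]$ obeys the same bound, and the first claim follows.

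By Markov's inequality, $\Pr(\tau\le k)\le4(1+7k/m)h\le18kh$ for $k\ge1$. Moreover $\Pr(\tau=0)=0$. With $k=\lfloor1/(36h)\rfloor$ we get $\mathsf E[\tau]\ge(k+1)/2\ge1/(72h)$. ∎

*Proof of Theorem 1.* Choose vertices $u,v$ at distance $D$, and put
$$f_i=\operatorname{dist}(u,i)-D/2,\qquad S=\{i:f_i<0\},\qquad\pi_i=(1+\kappa)^{|f_i|}.$$
Adjacent values of $\pi$ differ by a factor of at most $1+\kappa$, so $\pi$ is $\kappa$-admissible with $I=0$. An edge between $S$ and $\bar S$ has $|f_i|+|f_j|=1$, and hence $b\le3|\mathcal E|$. Since $u\in S$ and $v\in\bar S$, both $\pi(S)$ and $\pi(\bar S)$ are at least $(1+\kappa)^{D/2}$. Now apply Proposition 5. ∎

### 4.2 The Polynomial Bounds

*Proof of Theorem 2.* a. Let $Q(x)=\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)^2$. Cauchy-Schwarz along a shortest path gives $\operatorname{osc}(x)^2\le DQ$. Therefore
$$Q=-\sum_i\big(x_i-\min_jx_j\big)\ell_i\le\sqrt{mDQ}\,\|\ell\|_2,$$
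so $\|\ell\|_2^2\ge Q/(mD)$. For an even rule, $J_i=w_1\ell_i$ with $d_iw_1\le1$. This jump changes $Q$ by $-2w_1\ell_i^2+d_iw_1^2\ell_i^2\le-w_1\ell_i^2$. Hence
$$\mathsf E[Q(x(k+1))\mid\mathcal F_k]\le(1-\rho)\,Q(x(k)),\qquad\rho=\frac{\mu}{2m^2D}.\tag{9}$$
Put $N=\lceil2\rho^{-1}\log(2m^3)\rceil$. From (9) and $\operatorname{osc}^2\le DQ\le m^4\operatorname{osc}^2$ we obtain
$$\mathsf E[\operatorname{osc}(x(k+N))\mid\mathcal F_k]\le\frac{\operatorname{osc}(x(k))}{2m}.\tag{10}$$
Thus $\Pr(\tau>nN)\le2(2m)^{-n}$, and $\mathsf E[\tau]\le2N$.

b. Let $A_i$ be the expected update matrix of agent $i$. These are the update matrices of the even rule with constant weights $\mu_d$. Divide time into blocks of length $N$, and let
$$B_t=A_{i(tN+N-1)}\cdots A_{i(tN)}.$$
Call block $t$ *good* if $\sum_{j}\operatorname{osc}(B_te_j)\le1$. This event depends only on the clock. By (10), applied to each column, and Markov's inequality, it has probability at least $1/2$ given $\mathcal F_{tN}$. In a good block, any two rows $\alpha,\beta$ of $B_t$ satisfy $\|\alpha-\beta\|_1\le1$, and so
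$$\sum_j\alpha_j\beta_j\ge\frac1m\Big(\sum_j\min\{\alpha_j,\beta_j\}\Big)^2\ge\frac1{4m}.\tag{11}$$

We now use the usual duality with random walks (compare [5, 6]). Assume $\operatorname{osc}(x(0))=1$ and fix agents $u,v$. Given the matrices, start two walkers at $u$ and $v$ and move them with the transition matrices $W(nN),\dots,W(1)$, in that order. They move independently until they meet, and together afterwards. The conditional mean of $x(0)$ at the final position of the first walker is $x_u(nN)$, and likewise for the second. Hence
$$\mathsf E|x_u(nN)-x_v(nN)|\le\Pr(\text{the walkers never meet}).$$

Now condition on the clock alone. Because it is exogenous, the matrices $W(k+1)$ are then independent, with means $A_{i(k)}$. Each has at most one random row. So, until they meet, the walkers have the law of two independent Markov chains with transition matrices $A_{i(k)}$. By (11), two such chains coincide at the end of a good block with probability at least $1/(4m)$, wherever they enter it. If $Z$ is the number of good blocks among the first $n$, then
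$$\Pr(\text{the walkers never meet})\le\mathsf E\Big[\Big(1-\frac1{4m}\Big)^Z\Big]\le\Big(1-\frac1{8m}\Big)^n.$$
Summing over $u,v$ gives $\Pr(\tau>nN)\le2m^2e^{-n/(8m)}$. Therefore $\mathsf E[\tau]\le CNm\log m$. ∎

### 4.3 The Worst-Case Exponent

In this subsection, constants depend only on $\Delta$ and the rule. The dynamics commutes with affine changes of the opinion scale. So at any stopping time before $\tau$, we may condition on the past and normalize the state to have minimum $0$ and maximum $1$. Note also that $\lceil1/\varepsilon\rceil$ reductions of the spread by the factor $1-\varepsilon$ suffice to halve it.

*Proof of Theorem 3a.* We first show that
$$T(G,\eta)\le e^{CD}.\tag{12}$$
Normalize the state and choose $v$ with $x_v=1$. For each agent $u$, fix a shortest path from $v$ to $u$ and place a token at $v$. The token advances when the next vertex of its path wakes and gives weight at least $\mu/2$ to the token's vertex.

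Weights are at most $1$, so $\Pr(w_j\ge\mu/2)\ge\mu/2$. Hence, until it arrives, the token advances at each step with conditional probability at least $\mu/(4m)$. The token's own vertex wakes with conditional probability at most $2/m$. The opinion at the token's position is multiplied by at least $\mu/2$ at an advance, and by at least $\gamma$ at such a wake-up. Otherwise it is unchanged.

Run $LmD$ steps, where $L\ge8/\mu$ is an integer. Compare with binomial variables and apply Chernoff's bounds. The token fails to arrive with probability at most $e^{-\mu LD/32}$. It sees more than $4LD$ wake-ups with probability at most $e^{-2LD/3}$. Since $m\le(\Delta+1)^D$, a large enough constant $L$ makes the sum of these probabilities over all $u$ at most $1/2$.

So, with probability at least $1/2$, all opinions end at least as large as $\varepsilon=(\mu/2)^D\gamma^{4LD}$. Repeating this gives $\mathsf E[\tau]\le2LmD\lceil1/\varepsilon\rceil$, which proves (12).

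It remains to show that $T(G,\eta)\le Cm^4e^{C\eta\sqrt{mD}}$. Put
$$\lambda=\big(1+6\Delta\eta^2mD/\gamma^2\big)^{1/2}.$$
If $\eta>\gamma/6$ or $\lambda>D$, then $D\le1+C\eta\sqrt{mD}$ and (12) suffices. So assume that $\eta\le\gamma/6$ and $\lambda\le D$.

Now let $\varepsilon=e^{-\lambda}/4$. Normalize the state, and let a *phase* last until $\max_ix_i\le1/2$ or $\min_ix_i\ge\varepsilon$. A phase multiplies the spread by at most $1-\varepsilon$. To bound its length we use a logarithmic test function, an idea familiar from Moser's proof of the Harnack inequality [13]. Put
$$y_i=x_i+\varepsilon,\qquad H=\sum_i\nu_i\log y_i,\qquad a_{ij}=\log\frac{y_j}{y_i},\qquad\varphi(a)=\log\cosh\frac a2.$$
The function $\varphi$ is even and convex, $\varphi(0)=0$, and $\varphi''\ge1/6$ on $[-1,1]$. Hence
$$\varphi(a)\ge\tfrac1{12}\min\{a^2,|a|\}.\tag{13}$$

When $i$ wakes, its new value $y_i'$ satisfies
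$$\frac{y_i'}{y_i}=\Big(1-(1+\gamma)\sum_jw_j\Big)+\sum_j(1-\gamma)w_j\,e^{a_{ij}}+\sum_j2\gamma w_j\,\frac{1+e^{a_{ij}}}2.$$
This is a convex combination of the numbers $1$, $e^{a_{ij}}$ and $(1+e^{a_{ij}})/2$, because $\sum_jw_j\le1-\gamma$. Since $\log\frac{1+e^a}2=\frac a2+\varphi(a)$, concavity of the logarithm gives
$$\log\frac{y_i'}{y_i}\ge\sum_{j\sim i}w_j\big(a_{ij}+2\gamma\varphi(a_{ij})\big).$$
Using $\nu_i\mathsf E[w_j]=1$, $a_{ij}=-a_{ji}$ and $r_i\in[1,1+\eta]$, we get
$$\mathcal LH\ge\sum_{\{i,j\}\in\mathcal E}\big(4\gamma\varphi(a_{ij})-\eta|a_{ij}|\big).$$
By (13) and $\eta\le\gamma/6$, we have $2\gamma\varphi(a)-\eta|a|\ge-3\eta^2/(2\gamma)$ for all $a$. As $|\mathcal E|\le\Delta m/2$,
$$\mathcal LH\ge2\gamma\sum_{\{i,j\}\in\mathcal E}\varphi(a_{ij})-\frac{\Delta\eta^2m}\gamma.\tag{14}$$

During the phase, $\max_iy_i/\min_iy_i\ge1/(4\varepsilon)=e^\lambda$. So the numbers $|a_{ij}|$ sum to at least $\lambda$ along some path with at most $D$ edges. By convexity and (13), the sum in (14) is at least $D\varphi(\lambda/D)\ge\lambda^2/(12D)$. The choice of $\lambda$ then gives $\mathcal LH\ge\gamma/(6D)$.

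By (6), $H$ gains at least $\gamma/(12mD)$ in conditional expectation at each step of the phase. It is confined to an interval of length $(m/\mu)\log(2/\varepsilon)\le CmD$. By optional stopping, the expected length of the phase is at most $Cm^2D^2$. Therefore $\mathsf E[\tau]\le Cm^4e^\lambda$, as required. ∎

For part b we choose a graph on which the bias of many long parallel paths is concentrated on a single edge. This is where circulations are needed.

*Proof of Theorem 3b.* Let $\kappa_0=\eta\min\{s_1,s_2,s_3\}/16$. On a graph with degrees at most three, $\kappa_0\le\kappa$, so a $\kappa_0$-admissible vector is $\kappa$-admissible. Let $K=2^t$, $t\ge0$, be the largest power of two not exceeding $\min\{D/8,\sqrt{m/D},1/\kappa_0\}$. Put
$$n=\lfloor D/8\rfloor,\qquad z=\kappa_0K/8\le1/8.$$

A *cell* has two adjacent terminals $u$ and $v$. Each terminal is joined by an edge to the root of its own complete binary tree of depth $t$. The leaves of the two trees are matched by $K$ disjoint paths, each with $K$ edges. A cell has $K^2+3K\le4K^2$ vertices, all within distance $2K$ of a terminal.

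Define a circulation on the cell as follows. Send $z$ units from $v$ to $u$ along their common edge. Continue from $u$ through its tree, splitting equally at each branching, then along the $K$ paths, and back to $v$ through the other tree.

Set $\pi_u=1$ and $\pi_v=1+z$. Extend $\pi$ to both trees by requiring $\pi_i-\pi_j=I_{ij}$ on their edges, including the two attaching edges. The flow halves at each level, so the values lie in $[1-2z,1]$ on the tree of $u$ and in $[1+z,1+3z]$ on the tree of $v$. On each of the $K$ paths, interpolate $\pi$ linearly.

All values lie in $[3/4,11/8]$, so any two are within a factor $2$. The quantity $\pi_i-\pi_j-I_{ij}$ vanishes except on the edges of the $K$ paths, where
$$|\pi_i-\pi_j-I_{ij}|\le\frac{5z}K+\frac zK=\frac34\kappa_0\le\kappa_0\min\{\pi_i,\pi_j\}.$$
Thus $\pi$ is $\kappa_0$-admissible on the cell.

Form a chain of $n$ cells by adding an edge from the terminal $v$ of each cell to the terminal $u$ of the next. On the $j$th cell, multiply $\pi$ and $I$ by $(1+z)^{j-1}$. Take two copies of this chain, and join the terminals $u$ of their first cells by an edge. Every connecting edge has equal values of $\pi$ at its ends, and we give it zero flow. So $\pi$ is $\kappa_0$-admissible on the resulting graph $G$.

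This graph has degrees at most three and at most $8nK^2\le m$ vertices. Its terminals form a path on $4n$ vertices, so its diameter is at most $4n+4K\le D$. Let $S$ be one of the two chains. Then $b=2$ and $\pi(S)=\pi(\bar S)\ge(1+z)^n$. Proposition 5 gives $T(G,\eta)\ge(1+z)^n/144$. Finally,
$$n\log(1+z)\ge cD\kappa_0K\ge c'\min\{\eta D^2,\ \eta\sqrt{mD},\ D\},$$
and the last minimum equals $\Lambda$ because $\eta D\ge1$. ∎

## 5 Implications

### 5.1 Gossiping and Hegselmann-Krause Dynamics

On a path or a cycle, $m/3\le D\le m$. So the exponents in Theorems 1 and 3a agree up to constants for every $\eta$.

**Corollary 1.** *Fix an uneven rule, such as (1), or (2) with $q\in(0,1)$. There are $c,C>0$ such that, on the path or the cycle with $m$ agents and for all $\eta\in(0,1]$,*
$$c\,m^{-1}e^{c\eta m}\le T(G,\eta)\le Cm^4e^{C\eta m}.$$
*In particular, $T(G,\eta_m)$ is polynomially bounded in $m$ if and only if $\eta_m=O(\log m/m)$.*

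On regular graphs every rule is either even or uneven, so Theorems 1 and 2a, together with (12), classify all rules.

**Corollary 2.** *Fix $d\ge2$, a rule and $\eta\in(0,1]$. If $w_1=\dots=w_d$ almost surely, then $T(G,\eta)\le Cm^3\log m$ on every connected $d$-regular graph. Otherwise, $c\,m^{-1}e^{cD}\le T(G,\eta)\le e^{CD}$ on every such graph. The positive constants depend on $d$, the rule and $\eta$.*

The conditional expected matrices do not distinguish these two cases. For any rule they have the form $\bar A=\sum_ip_iA_i$. By convexity of $Q$ and (9), each of them satisfies $Q(\bar Ax)\le(1-\rho)Q(x)$ for all $x$. So for the processes of [1], even a common quadratic Lyapunov function for the conditional expectations, with an inverse polynomial contraction rate, does not imply a polynomial consensus time.

### 5.2 Lyapunov Functions and the Consensus Value

By Theorem 3a, applied repeatedly to each column, $W(k)\cdots W(1)$ converges almost surely to $\mathbf 1\beta^T$ for a random stochastic vector $\beta$. The agents agree in the limit on $x_\infty=\beta^Tx(0)$. The Lyapunov functions of [1] weight the agents by an absolute probability process $\bar\pi(k)$, and $\bar\pi(0)=\mathsf E[\beta]$ when $\mathcal F_0$ is trivial.

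Under the uniform independent clock, $\sum_i\nu_ix_i(k)$ is a martingale, so $\bar\pi_i(0)=\nu_i/\sum_j\nu_j\ge\mu/m$. A small endogenous bias can make these weights exponentially small.

**Corollary 3.** *Let the rule be uneven and let $\mathcal F_0$ be trivial. Use the clock (4) with $S=[m]$, so that all agents prefer the same direction.*

a. *If $v$ is at distance $D$ from some vertex and $x(0)=\mathbf 1-e_v$, then $\bar\pi_v(0)\le\mu^{-1}(1+\kappa)^{-D}$.*

b. *If $G$ is a path whose first $n$ agents start at $1$ and whose other agents start at $0$, then $\mathsf E[x_\infty]\ge1-\mu^{-1}(1+\kappa)^{-n}$, however large $m$ is.*

*Proof.* Here $b=0$. So for any $\kappa$-admissible $\pi$, the process $V(x(k))$ of Proposition 4 is a bounded supermartingale. Each $\ell_i(x(k))$ tends to zero, and therefore
$$\mathsf E[1-x_\infty]\le\frac{\sum_i\pi_i\nu_i(1-x_i(0))}{\sum_i\pi_i\nu_i}\le\frac1\mu\cdot\frac{\sum_i\pi_i(1-x_i(0))}{\sum_i\pi_i}.$$
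For part a, take $\pi_i=(1+\kappa)^{\operatorname{dist}(v,i)}$ and note that $1-x_\infty=\beta_v$. For part b, take $\pi_i=(1+\kappa)^{-i}$. ∎

Thus, for a fixed uneven rule, $O(1/\eta)$ agents at the end of an arbitrarily long path bring the expected consensus within any fixed distance of their own opinion.

## 6 Conclusion

The convergence theorem of [1] cannot be strengthened to a polynomial rate, even in models where every exogenous clock of the same bias has one. For uneven rules on bounded-degree graphs, a clock bias $\eta$ can always make the consensus time exponential in $\eta D$, up to a polynomial factor. For $\eta\ge1/D$, the worst exponent over such graphs has order $\min\{D,\eta\sqrt{mD}\}$, up to an additive $O(\log m)$.

We have not determined the worst exponent over all bounded-degree graphs when $\eta<1/D$, nor the best dependence of the constants on $q$ or $\theta$. Our lower bounds also rely on a fixed social network of large diameter. They do not decide whether a similar slowdown occurs in the Hegselmann-Krause model when neighborhoods are determined by the opinions alone.
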